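# The Cost of Robustness to Data-Dependent Approximation in Dynamic Discrete Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Deaner (2020) turns a bound $Q$ on the error in approximate value function differences into confidence sets that remain valid even if the approximation was fitted to the same data. In regular models their large-sample width is of order $\sqrt Q$. We ask how small a set with this guarantee can be if it uses the dynamic program only through the approximate differences and the bound. We study binary logit models with one strongly identified linear utility parameter. Let $H=1/(1-\beta)$, where $\beta\ge 1/2$ is the discount factor. If each state is observed once, $Q$ is small, and $H\log H$ exceeds a large multiple of $Q^{-1/2}$, we construct two parameter values at least $4\sqrt Q$ apart that no such procedure can distinguish. Measured in a likelihood-ratio metric, the example has the best possible constant: a modification of Deaner's set attains it when approximation error dominates sampling error. We also find the minimax width, up to constants, for every $Q\le1$ and every balanced design. With $n$ observations at distinct states it is $n^{-1/2}+\min\{\sqrt Q,\,QH\log H\}$.

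---

Estimating a dynamic discrete choice model usually means solving a dynamic program at many parameter values, and in large models the solutions are approximate. Deaner (2020) bounds the resulting error in the differences between choice-specific values. A bound $Q$ on this error yields upper and lower bounds on the likelihood, and these yield a set estimate and a confidence set. The construction does not restrict where the approximation comes from. This matters because many approximations are fitted to the estimation sample. Examples are value functions recovered from estimated choice probabilities (Hotz and Miller, 1993), and value functions optimized jointly with the parameters up to a numerical tolerance (Su and Judd, 2012).

The sets look very conservative. The two bounds on the average log-likelihood are about $Q$ apart, and the log-likelihood is quadratic near its maximum. So the sets have width of order $\sqrt Q$, and root-$n$ width requires $Q$ of order $1/n$.

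Earlier work suggests that the square root should be removable. Fernández-Villaverde, Rubio-Ramírez and Santos (2006) argued that solution errors are magnified in likelihood-based inference. Ackerberg, Geweke and Hahn (2009) replied that, under regularity conditions, the effect on the estimate has the same order as the error. Dubé, Fox and Su (2012) gave a square-root bound for nested fixed point estimates of demand, which Lee and Seo (2016) improved to a linear one. Linear effects also arise in Kristensen and Salanié (2017) and, under local misspecification, in Bugni and Ura (2019) and Armstrong and Kolesár (2021). These analyses treat the error as smooth in the parameters or as unrelated to the sampled choices. Chao and Dobriban (2023) allow small adversarial perturbations of the data and find linear rates in location and regression problems. We know of no earlier lower bound for procedures with Deaner's guarantee.

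We show that in general the square root cannot be removed. Our example has binary choices, logit shocks, one linear utility parameter, a patient agent, and one observation per state. The exact maximum likelihood estimator is root-$n$ consistent. Yet two parameter values at least $4\sqrt Q$ apart generate the same joint distribution of the data and the approximation, at every sample size.

The constant, however, can be improved. Shrinking each likelihood ratio toward one gives a confidence set that is valid in finite samples. When approximation error dominates and the log-likelihood is quadratic, its diameter is at most about half that of Deaner's set. The example shows that this diameter bound is best possible.

We then find the minimax width in the same class of models as a function of $Q$, the discount factor, the number of states, and the number of observations per state. We also show that Deaner's set estimate, which must contain the exact maximum likelihood estimate, cannot be reduced in general.

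The lower bounds concern procedures that, like Deaner's, learn about the dynamic program only from the approximate differences and the error bound. Those for confidence sets also rely on allowing the approximation to depend on the data. They do not apply to a researcher who knows that it was computed independently of the sample.

Section 1 sets out the problem. Section 2 gives the examples, Section 3 gives procedures that match them, and Section 4 concludes. Proofs are in the appendix.

## 1 Background

### The Model

An agent at state $s$ chooses $d\in\{0,1\}$, and the next state has distribution $F_{s,d}$. Utility is $u(s,d;\theta)$ plus a mean-zero type-1 extreme value shock, independent across choices and periods. We assume

$$u(s,d;\theta)=u_0(s,d)+\theta z(s,d),$$

with $u_0$ bounded and $|z|\le1$. The parameter space is $\Theta=[-1,1]$. The discount factor $\beta\in[1/2,1)$ is known, and $H=1/(1-\beta)$.

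The value function $V_\theta$ is the bounded fixed point of the Bellman operator

$$T_\theta[W](s,d)=\int\log\sum_{d'}\exp\{u(s',d';\theta)+\beta W(s',d')\}\,F_{s,d}(ds').$$

The probability of choice 1 is $\Lambda(f_s(\theta))$, where $\Lambda$ is the logistic function and the *index* is

$$f_s(\theta)=u(s,1;\theta)-u(s,0;\theta)+\beta[V_\theta(s,1)-V_\theta(s,0)].$$

We observe $m$ independent choices at each of $N$ states, labeled $1,\dots,N$, and put $n=Nm$. Observation $i$ has state $s_i$ and choice coded as $Y_i=\pm1$. Its likelihood is $L_i(\theta)=\Lambda(Y_if_{s_i}(\theta))$. The log-likelihood is $\mathcal L=\sum_i\log L_i$.

We call a model *$B$-regular* if, at the observed states, $|f_s(0)|\le B$ and $|f_s'|\le B$ on $[-2,2]$, and if

$$\frac1N\sum_{s=1}^N[f_s(\theta)-f_s(\theta')]^2\ge B^{-2}(\theta-\theta')^2\qquad\text{for all }\theta,\theta'\in\Theta.$$

In such a model the parameter is globally identified, and the information per observation is bounded above and below.

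### Certified Approximations

Let $\tilde V_\theta$ be a bounded approximation to $V_\theta$, and let $\tilde f_s$ be the index computed from it. Theorem 1 of Deaner (2020) states that

$$|\tilde f_s(\theta)-f_s(\theta)|\le\beta\left(1+\frac{\beta\,\delta(F_{s,0},F_{s,1})}{1-\beta\bar\delta}\right)\operatorname{span}\big(T_\theta[\tilde V_\theta]-\tilde V_\theta\big).\tag{1}$$

Here $\delta$ is total variation distance, $\bar\delta$ is its supremum over pairs of transition distributions, and the span of a function is its supremum minus its infimum. We call $\tilde f$ *certified* if it comes from some $\tilde V$ for which the right side of (1) is at most $Q$, at every observed state and every $\theta\in\Theta$.

An *approximation rule* produces a certified $\tilde f$ from the model and the data. A *procedure* maps $\beta$, $u$, $Q$, the data and $(\tilde f_s)_{s\le N}$ to a subset of $\Theta$. Fix $\alpha\in(0,1/2)$. A procedure is *valid* over a class of models if it covers the true parameter $\theta_0$ with probability at least $1-\alpha$, for every model in the class, every $\theta_0\in\Theta$, and every approximation rule.

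### Deaner's Sets

Let $\mathcal L^U(\theta)$ and $\mathcal L^L(\theta)$ be the sums of $\log\Lambda(Y_i\tilde f_{s_i}(\theta)+Q)$ and $\log\Lambda(Y_i\tilde f_{s_i}(\theta)-Q)$. Deaner's set estimate is

$$\{\theta:\mathcal L^U(\theta)\ge\sup_{\theta'}\mathcal L^L(\theta')\}.$$

The confidence set relaxes this inequality by half a chi-squared critical value. (This is the form used in that paper's simulations. The display in its Section 3 interchanges the superscripts.)

Define the width of the likelihood band and a likelihood-ratio distance by

$$w(\theta)=\frac{\mathcal L^U(\theta)-\mathcal L^L(\theta)}n\le2Q,\qquad d_n(\theta,\theta')^2=\frac1n\sum_i\left(\log\frac{L_i(\theta)}{L_i(\theta')}\right)^2.$$

Members of the confidence set satisfy $\mathcal L(\theta)\ge\mathcal L(\theta_0)-4nQ-O(1)$. In regular models the usual rate argument therefore gives a width of $O_P(n^{-1/2}+\sqrt Q)$.

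The following benchmark helps in reading our constants; the proofs do not use it. A quadratic log-likelihood falls by about $nd_n^2/2$ at distance $d_n$ from its maximum. With an accurate approximation and $w$ roughly constant, Deaner's sets then extend a distance $\sqrt{2w}$ in each direction. Their squared diameter is $8w$.

## 2 Bounding the Size of Robust Sets

Our first result is the example.

**Theorem 1.** *Let $m=1$ and $\varepsilon>0$. There are constants $B$ and $C$, depending only on $\varepsilon$, with the following property. Suppose $0<Q\le1/C$ and $H\log H\ge C/\sqrt Q$. Then there is a $\rho\in[2\sqrt Q,1]$ and, for each $n$, a randomly drawn model with a fixed utility function, and two approximation rules, such that:*

*(i) The data and $\tilde f$ have the same joint distribution under $\theta_0=\rho$ and the first rule as under $\theta_0=-\rho$ and the second.*

*(ii) With probability tending to one as $n\to\infty$, uniformly in $Q$ and $H$, the model is $B$-regular and*

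$$d_n(\rho,-\rho)^2\ge(2-\varepsilon)Q,\qquad\sup_\theta w(\theta)\le(1+\varepsilon)Q.$$

*Hence any procedure that is valid over $B$-regular models contains both $\rho$ and $-\rho$ with probability at least $1-2\alpha-o(1)$.*

In the example the transition rule at state $s$ depends on a number $x_s$, which is nearly standard normal. The index depends on $x_s$ only through a term $x_sa(\theta)$. The function $a$ is a wave with slope about one at the origin and small amplitude $\mu$. It is generated by irreversible choices that the agent may face later. At $\theta=\pm\rho$ the index equals $\pm\mu x_s$.

As in normal discriminant analysis (Efron, 1975), conditioning on the choice shifts the mean of $x_s$ by $\pm\mu/2$. An approximation that undoes this shift erases all evidence about the sign of $\theta_0$. Undoing it changes the index by at most about $\mu^2/2$ at *every* parameter value. So the evidence can be erased when $\mu^2$ is about $2Q$.

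Deaner works with a single time series. The conclusion of Theorem 1 also holds for a single series of length $n$, provided that in addition $H\ge Q^{-1/2}$ and $H/n\to\infty$. We check this at the end of its proof.

The set estimate has a different purpose: it must always contain the exact maximum likelihood estimate. For that purpose, every point that satisfies its defining inequality strictly is needed.

**Theorem 2.** *Let $m=1$. Fix $Q>0$, the data, and continuous functions $\tilde f_1,\dots,\tilde f_N$ on $\Theta$. Suppose $\mathcal L^U(\theta^*)>\sup_\theta\mathcal L^L(\theta)$, and fix a neighborhood of $\theta^*$. For all $\beta$ sufficiently close to one there is a model, not necessarily $B$-regular for a given $B$, in which $\tilde f$ is certified and every exact maximum likelihood estimate lies in that neighborhood. The utility function of this model depends only on $N$.*

Deaner suggests that known properties of the value function, such as convexity, might tighten the bounds. In all of our models $V_\theta$ is convex and analytic in $\theta$. So the theorems already allow a procedure to exploit these two properties.

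## 3 Attaining the Bounds

### The Sharp Constant

The next procedure does not need logit shocks, binary choice or a scalar parameter. It applies whenever $L_i(\theta)$ is the conditional probability of choice $i$ given the current state and the past.

1. Before seeing the data, choose $\lambda\in(0,1)$ and partition $\Theta$ into $J$ cells.
2. For each cell $j$, compute bounds $0<\underline L_i(j)\le L_i(\theta)\le\overline L_i(j)$ that hold throughout the cell.
3. Keep cell $j$ if, for every cell $j'$,
$$\sum_i\log\left(1-\lambda+\lambda\frac{\underline L_i(j')}{\overline L_i(j)}\right)\le\log\frac J\alpha .$$

Setting $\lambda=1$ would give Deaner's rule with a different critical value. The validity argument is the one behind universal inference and inference by betting (Wasserman, Ramdas and Balakrishnan, 2020; Waudby-Smith and Ramdas, 2024). Our contribution is the diameter bound.

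**Theorem 3.** *The union of the kept cells covers $\theta_0$ with probability at least $1-\alpha$, however the bounds depend on the data. Suppose that $\log(\overline L_i(j)/\underline L_i(j))\le q$ for all $i$ and $j$, and that its average over $i$ is at most $\bar w$ for each $j$. Suppose also that $|\log(L_i(\theta)/L_i(\theta'))|\le G$ for all $i,\theta,\theta'$. Then any two kept points satisfy*

$$d_n(\theta,\theta')\le q+\left[\frac{e^q\{1+\lambda(G+q)^2\}}{1-\lambda}\left(2\bar w+\frac{2\log(J/\alpha)}{\lambda n}\right)\right]^{1/2}.$$

In a $B$-regular model, take $n$ equal cells and $\lambda=1/\log n$. Use Deaner's likelihood bounds at the midpoints, with $Q$ enlarged to $Q+B/n$. If $Q\to0$ and $nQ/\log^2n\to\infty$, the squared diameter is at most

$$(2+o(1))\sup_\theta w(\theta).$$

This compares with the benchmark of $8w$. By Theorem 1, no procedure that is valid over $B$-regular models, for $B$ sufficiently large, can guarantee a given constant below 2. We do not claim an improvement when sampling error dominates.

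### The Minimax Width

Theorem 1 uses a patient agent and a sample in which no state repeats. The next result shows what happens as these conditions are relaxed. Define

$$r(k)=\min\left\{\sqrt{\frac Qk},\ \frac{QH\log H}k\right\},\qquad k^*=\min\left\{m,\ \sqrt{m\log\big(e+n\,r(\sqrt m)^2\big)}\right\},$$

and

$$R=n^{-1/2}+Q+r(k^*).$$

**Theorem 4.** *Let $B\ge10$, $0<Q\le1$, $\beta\in[1/2,1)$ and $N,m\ge1$. There are constants $c,C>0$, depending only on $B$ and $\alpha$, such that:*

*(i) Every procedure that is valid over $B$-regular models has expected diameter at least $cR$ for some $B$-regular model, parameter value and approximation rule.*

*(ii) Some procedure is valid over $B$-regular models and always returns an interval of length at most $CR$.*

When $m=1$, the rate is

$$n^{-1/2}+\min\{\sqrt Q,\ QH\log H\}.$$

So Deaner's width has the optimal order when $H\log H\gtrsim Q^{-1/2}$. For less patient agents a width linear in $Q$ is attainable. The factor $H\log H$ comes from a bound on the curvature of the index in a regular model.

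When $N$ is fixed, the rate is $n^{-1/2}+Q$. In general, root-$n$ width is attainable if and only if

$$Q\lesssim\frac1{\max\{\sqrt n,\ \sqrt N\min(\sqrt n,H\log H)\}}.$$

The required tolerance thus ranges from $n^{-1/2}$ to $n^{-1}$.

The logarithm in $k^*$ has a simple source. The number of times a choice is made at a state typically differs from its mean by about $\sqrt m$. Larger deviations are rarer, but they are harder for an approximation to hide. The optimal procedure puts its weight on deviations of size about $k^*$.

## 4 Conclusion

Validity for every approximation, including one fitted to the data, has a cost. In the logit models we study, with patient agents and states that do not repeat, the square-root width of Deaner's sets is unavoidable. Only the constant can be improved, and we have found its best value.

These are worst-case results. The models in the lower bounds depend on $Q$, and we do not claim that a standard solver produces the least favorable approximations. A researcher can escape the lower bounds on confidence sets by fitting the approximation on a separate sample, or by drawing more information from the transition rule. We leave open the minimax width with many parameters or other shock distributions.

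## References

Ackerberg, D., Geweke, J. and Hahn, J. (2009). Comments on "Convergence properties of the likelihood of computed dynamic models". *Econometrica* 77.

Armstrong, T. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré (B)* 42.

Bugni, F. and Ura, T. (2019). Inference in dynamic discrete choice problems under local misspecification. *Quantitative Economics* 10.

Chao, P. and Dobriban, E. (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

Deaner, B. (2020). Approximation-robust inference in dynamic discrete choice. arXiv:2010.11482.

Dubé, J.-P., Fox, J. and Su, C.-L. (2012). Improving the numerical performance of static and dynamic aggregate discrete choice random coefficients demand estimation. *Econometrica* 80.

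Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. *Journal of the American Statistical Association* 70.

Fernández-Villaverde, J., Rubio-Ramírez, J. and Santos, M. (2006). Convergence properties of the likelihood of computed dynamic models. *Econometrica* 74.

Hotz, V. J. and Miller, R. (1993). Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies* 60.

Kristensen, D. and Salanié, B. (2017). Higher-order properties of approximate estimators. *Journal of Econometrics* 198.

Lee, J. and Seo, K. (2016). Revisiting the nested fixed-point algorithm in BLP random coefficients demand estimation. *Economics Letters* 149.

Su, C.-L. and Judd, K. (2012). Constrained optimization approaches to estimation of structural models. *Econometrica* 80.

Tevzadze, R. (2008). Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Processes and their Applications* 118.

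Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proceedings of the National Academy of Sciences* 117.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B* 86.

## Appendix: Proofs

Write $\Gamma=H\log H$. Let $\kappa(t)=(H/2)\operatorname{sech}^2(Ht)$, which is a probability density, and let $*$ denote convolution.

### Construction of the Examples

**Lemma 1.** *Let $\eta\in(0,1]$. Let $\phi_1,\dots,\phi_N$ be Lipschitz functions that vanish outside $[-\bar y,\bar y]$ and whose derivatives have total variation at most $2\eta H$. There is a model with*

$$f_s(\theta)=\theta+(\kappa*\phi_s)(\theta),$$

*whose states and utility depend only on $N$ and $\bar y$. In this model, every $\tilde f$ with $|\tilde f_s-f_s|\le Q/(1+1/(\eta H))$ on $\Theta$ is certified.*

*Proof.* The states are $1,\dots,N+1$, together with "forks" $(s,d,y)$ and absorbing states $(s,d,y,d')$, where $s\le N$ and $|y|\le\bar y$. Utilities and transitions are as follows.

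- State $N+1$ is absorbing and has zero utility.
- At $s\le N$, choice $d$ pays $\theta d$. With probability $1-\eta$ the next state is $s+1$. Otherwise it is $(s,d,y)$, with $y$ drawn from a distribution $\nu_{s,d}$.
- At a fork, choice $d'$ pays $(2d'-1)(\theta-y)$ and leads to $(s,d,y,d')$. That state pays the same amount in every period, whichever choice is made.

Up to a constant, the expected value of reaching a fork is $g(\theta-y)$, where $g(t)=\log(2\cosh Ht)$. Note that $g''=2H\kappa$.

The signed measure $\phi_s''/(2\beta\eta H)$ has total mass zero and total variation norm at most $1/\beta\le2$. So it equals $\nu_{s,1}-\nu_{s,0}$ for some probability measures. With this choice,

$$f_s=\theta+\beta\eta\,g*(\nu_{s,1}-\nu_{s,0})=\theta+\frac{g''*\phi_s}{2H}=\theta+\kappa*\phi_s.$$

Now fix $\theta$ and let $e_s=\tilde f_s(\theta)-f_s(\theta)$. At all forks and absorbing states whose labels begin with $(s,1)$, raise utility by $\max(e_s,0)/(\beta\eta H)$. At those whose labels begin with $(s,0)$, raise it by $\max(-e_s,0)/(\beta\eta H)$. Let $\tilde V_\theta$ be the exact value function after this change. Its index at $s$ is $f_s+e_s$.

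The function $\tilde V_\theta-T_\theta[\tilde V_\theta]$ is the expected increase in next period's utility. So its span is at most $\max_s|e_s|/(\beta\eta H)$. Since $\delta(F_{s,0},F_{s,1})=\eta$, the factor in parentheses in (1) is at most $1+\eta H$. The right side of (1) is therefore at most $(1+1/(\eta H))\max_s|e_s|\le Q$. ∎

**Lemma 2.** *Let $0<\varepsilon\le1/25$ and $\omega>0$. There is an odd, compactly supported Lipschitz function $\phi$, whose derivative has total variation at most $2\varepsilon^{-1}e^{5\omega/H}$, such that $a=\kappa*\phi$ satisfies*

$$|a|\le\frac{1+\varepsilon}\omega,\qquad|a'|\le1+\varepsilon,\qquad|a'(\theta)-\cos\omega\theta|\le3\varepsilon\ \text{ for }|\omega\theta|\le\frac\pi2.$$

*Proof.* The Fourier transform of $\kappa$ at $\omega$ is $\hat\kappa=\tau/\sinh\tau\ge e^{-\tau}$, where $\tau=\pi\omega/(2H)$. Put

$$\ell=\frac{1+\omega/H}{\varepsilon\hat\kappa},\qquad\chi(t)=\max\{0,1-|t|/\ell\},\qquad\phi(y)=\frac{\sin(\omega y)\chi(\omega y)}{\omega\hat\kappa}.$$

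Then $\hat\kappa\,\phi'(y)=\cos(\omega y)\chi(\omega y)+\sin(\omega y)\chi'(\omega y)$. The two terms have total variation at most $\ell+2$ and $2+4/\ell$. Since $\ell\ge25$, the total variation of $\phi'$ is at most $2\ell/\hat\kappa\le2\varepsilon^{-1}e^{5\omega/H}$.

Convolution with $\kappa$ multiplies $\sin\omega y$ and $\cos\omega y$ by $\hat\kappa$. Also, $\chi$ is $1/\ell$-Lipschitz and $\int|t|\kappa(t)\,dt\le1/H$. Replacing $\chi(\omega(\theta-t))$ by $\chi(\omega\theta)$ inside the convolutions gives

$$|\omega a(\theta)-\sin(\omega\theta)\chi(\omega\theta)|\le\frac{\omega/H}{\hat\kappa\ell}\le\varepsilon,\qquad|a'(\theta)-\cos(\omega\theta)\chi(\omega\theta)|\le\frac{1+\omega/H}{\hat\kappa\ell}=\varepsilon.$$

Finally, $1-\chi(t)\le\pi\varepsilon/2$ for $|t|\le\pi/2$. ∎

**A family of models.** Fix $M\ge3$ and $0<\varepsilon\le1/25$. Suppose

$$H\ge\Big(\frac{M+2}\varepsilon\Big)^2,\qquad0<\omega\le\frac\Gamma{10},\qquad0<\rho\le\min\Big\{1,\frac\pi{2\omega}\Big\}.$$

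Take $a$ from Lemma 2 and let $\mu=a(\rho)$. Integrating the bounds on $a'$ gives $\rho/2\le\mu\le2\rho$. For $|x|\le M$ define

$$f^x(\theta)=\theta+(x-\rho/\mu)\,a(\theta),\qquad\text{so that}\quad f^x(\pm\rho)=\pm\mu x.$$

Draw $x_1,\dots,x_N$ independently from the density on $[-M,M]$ proportional to $e^{-x^2/2}\cosh^m(\mu x/2)$. Apply Lemma 1 with $\phi_s=(x_s-\rho/\mu)\phi$ and

$$\eta=\frac{(M+2)e^{5\omega/H}}{\varepsilon H}.$$

Here $\eta\le1$, because $e^{5\omega/H}\le\sqrt H$. We obtain a random model with $f_s=f^{x_s}$. We record four facts about it.

*(a) Certification.* We have $\eta H\ge1/\varepsilon$ and $|a|\le(1+\varepsilon)/\omega$. So by Lemma 1, the functions $\tilde f_s=f^{\tilde x_s}$ are certified if

$$|\tilde x_s-x_s|\le\frac{Q\omega}{(1+\varepsilon)^2}\quad\text{for all }s.$$

*(b) Regularity.* We have $f_s(0)=0$ and $|f_s'|\le3M+1$. Let the $x_s$ have sample mean $\bar x$ and sample variance $\hat v$. Write $\Delta\theta$ and $\Delta a$ for the increments of $\theta$ and $a$ between two parameter values. The mean squared increment of the index is

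$$[\Delta\theta+(\bar x-\rho/\mu)\Delta a]^2+\hat v\,(\Delta a)^2.$$

If $|\bar x|\le1$ and $\hat v\ge1/2$, the Cauchy–Schwarz inequality shows that this is at least $(\Delta\theta)^2/19$. The model is then $(3M+1)$-regular.

The density of $x_s$ is symmetric. It is within a factor $e^{m\mu^2M^2/8}$ of the standard normal density truncated to $[-M,M]$, whose variance exceeds $0.97$. So if $m\mu^2M^2$ is below a small absolute constant, the model is $(3M+1)$-regular with probability tending to one as $N\to\infty$. For fixed $M$ the convergence is uniform in the other parameters.

*(c) Conditional distributions.* Let $\theta_0=\sigma\rho$ with $\sigma=\pm1$, and let $K_s$ be the sum of the $Y_i$ at state $s$. Since $\Lambda(t)=e^{t/2}/(2\cosh(t/2))$, the joint density of $x_s$ and the choices at $s$ is proportional to

$$\exp(-x_s^2/2+\sigma\mu K_sx_s/2).$$

By symmetry in $x_s$, the marginal distribution of the choices does not depend on $\sigma$. Given the choices, $x_s$ has distribution function $\Phi_{t_s}$, where $t_s=\sigma\mu K_s/2$ and $\Phi_t$ denotes $N(t,1)$ truncated to $[-M,M]$.

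*(d) Erasing the evidence.* Define $x_s^\circ=\Phi_0^{-1}(\Phi_{t_s}(x_s))$. Given the choices, $x_s^\circ$ has distribution function $\Phi_0$ for either value of $\sigma$.

Each quantile of $\Phi_t$ is nondecreasing in $t$, by the monotone likelihood ratio property. The same quantile minus $t$ is a quantile of a standard normal conditioned on $[-M-t,M-t]$, so it is nonincreasing in $t$. Hence the quantiles and the mean of $\Phi_t$ are 1-Lipschitz in $t$. In particular,

$$|x_s^\circ-x_s|\le\mu|K_s|/2.$$

### Proof of Theorem 1

It suffices to take $\varepsilon\le1/25$ and prove (ii) with an absolute multiple of $\varepsilon$ in place of $\varepsilon$. Choose $M\ge3$ so that $\Phi_0$ has variance at least $1-\varepsilon$. Set

$$B=3M+1,\qquad\omega=\sqrt{\frac{(1+\varepsilon)^3}{2Q}},\qquad\rho=\frac\pi{2\omega}.$$

Then $\omega\le Q^{-1/2}$ and $2\sqrt Q\le\rho\le3\sqrt Q$. For $C$ large, the conditions on the family and those of (b) hold, and $Ex_s^2\ge1-2\varepsilon$. Lemma 2 gives $1-5\varepsilon\le\omega\mu\le1+\varepsilon$.

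For each $\sigma$, let the approximation rule be $\tilde x_s=x_s^\circ$. Since $|K_s|=1$, fact (d) gives

$$|\tilde x_s-x_s|\le\frac{1+\varepsilon}{2\omega}=\frac{Q\omega}{(1+\varepsilon)^2}.$$

So the approximation is certified by (a). By (c) and (d), the $Y_s$ are independent fair signs and the $\tilde x_s$ are independent draws from $\Phi_0$, independent of the $Y_s$. This holds for both values of $\sigma$, which proves (i).

For (ii), regularity follows from (b). The log-likelihood ratio of observation $s$ between $\rho$ and $-\rho$ is $Y_s\mu x_s$. So $d_n(\rho,-\rho)^2$ is $\mu^2$ times the sample mean of $x_s^2$, and $\mu^2\ge(2-O(\varepsilon))Q$. The law of large numbers gives the bound on $d_n$. Next,

$$\frac{w(\theta)}Q=1-\frac1n\sum_sY_s\,\frac1{2Q}\int_{-Q}^Q\tanh\frac{\tilde f_s(\theta)+t}2\,dt.$$

The summands are independent, have mean zero, are bounded by one, and are $B$-Lipschitz in $\theta$. So $w/Q\to1$ in probability, uniformly in $\theta$, $Q$ and $H$.

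A valid procedure covers $\rho$ with probability at least $1-\alpha-o(1)$ when $\sigma=1$, and likewise covers $-\rho$ when $\sigma=-1$. By (i), its output has the same distribution in both cases. This proves the last claim.

For a single series, start the agent at state 1. The agent visits $1,\dots,n$ in order, except on an event of probability at most $n\eta$ that is independent of the choices and of the $x_s$. On that event let both rules return the exact solution. If $H\ge Q^{-1/2}$, then $\omega\le H$, so $\eta=O(1/H)$. The event is therefore negligible when $H/n\to\infty$. ∎

### Proof of Theorem 2

Since $\log\Lambda$ is Lipschitz, the strict inequality in the hypothesis persists when $Q$ is replaced by $(1-3\varepsilon)Q$, for some $\varepsilon\in(0,1/3)$. Let $\chi:\Theta\to[-1,1]$ be continuous, equal to $1$ at $\theta^*$ and to $-1$ outside the neighborhood.

Choose continuous piecewise linear functions $\phi_s$, supported in $[-2,2]$, such that on $\Theta$

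$$|\theta+\phi_s(\theta)-\tilde f_s(\theta)-(1-2\varepsilon)QY_s\chi(\theta)|\le\varepsilon Q/2.$$

For all large $H$, Lemma 1 applies with $\eta=1$, and $|\kappa*\phi_s-\phi_s|\le\varepsilon Q/2$. Then $|f_s-\tilde f_s|\le(1-\varepsilon)Q$, so $\tilde f$ is certified once $H\ge1/\varepsilon$.

At $\theta^*$ we have $Y_sf_s\ge Y_s\tilde f_s+(1-3\varepsilon)Q$. Outside the neighborhood we have $Y_sf_s\le Y_s\tilde f_s-(1-3\varepsilon)Q$. So $\mathcal L(\theta^*)$ exceeds every value of $\mathcal L$ outside the neighborhood. ∎

### Proof of Theorem 3

Let cell $j$ contain $\theta_0$, and fix a point $\theta'$ in any cell $j'$. The exponential of the statistic in step 3 is at most

$$\prod_i\big(1-\lambda+\lambda L_i(\theta')/L_i(\theta_0)\big).$$

This product does not involve the bounds, and each factor has conditional mean at most one. Markov's inequality and a union bound over $j'$ give the coverage claim.

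Now let $\theta$ and $\theta'$ lie in kept cells $j$ and $j'$. Define $q_i$ and $h_i$ by

$$\frac{\underline L_i(j')}{\overline L_i(j)}=e^{-q_i+h_i},\qquad\frac{\underline L_i(j)}{\overline L_i(j')}=e^{-q_i-h_i}.$$

Then $0\le q_i\le q$ and $\sum_iq_i\le n\bar w$. Also $h_i$ is within $q$ of $\log(L_i(\theta')/L_i(\theta))$. Using $e^{-\lambda q_i}\le1-\lambda+\lambda e^{-q_i}\le1$,

$$\begin{aligned}(1-\lambda+\lambda e^{-q_i+h_i})(1-\lambda+\lambda e^{-q_i-h_i})&=(1-\lambda+\lambda e^{-q_i})^2+2\lambda(1-\lambda)e^{-q_i}(\cosh h_i-1)\\&\ge e^{-2\lambda q_i}\,[1+\lambda(1-\lambda)e^{-q}h_i^2].\end{aligned}$$

Take logarithms and sum over $i$. Both cells were kept, so the sum on the left is at most $2\log(J/\alpha)$. Since $\log(1+x)\ge x/(1+x)$ and $|h_i|\le G+q$,

$$\frac{\lambda(1-\lambda)e^{-q}}{1+\lambda(G+q)^2}\sum_ih_i^2\le2\lambda n\bar w+2\log(J/\alpha).$$

The triangle inequality gives the bound on $d_n$. ∎

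### Proof of Theorem 4(i)

We prove lower bounds of order $n^{-1/2}$, $Q$ and $r(k^*)$ in turn. Each time we give two parameter values under which the inputs to the procedure are close in total variation. As in Theorem 1, a valid procedure must then contain both with probability bounded away from zero.

*The term $n^{-1/2}$.* Use Lemma 1 with $\phi_s=0$, so that $f_s=\theta$, and let $\tilde f=f$. The Kullback–Leibler divergence between $\theta_0=0$ and $\theta_0=c/\sqrt n$ is at most $c^2/8$.

*The term $Q$.* Let $u(s,d;\theta)=\theta d$ at the observed states. Add two absorbing states that pay $0$ and $-Q/(\beta H)$ per period. Choice 0 leads to the first of them. Choice 1 leads to the first in one model and to the second in another. The indices in the two models are $\theta$ and $\theta-Q$.

In both models the constant function $\tilde V=H\log2$ has residual span $Q/(\beta H)$, so $\tilde f_s=\theta$ is certified. The value $\theta_0=0$ in the first model gives the same distribution of the data as $\theta_0=Q$ in the second.

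*The term $r(k^*)$.* Write $k=k^*$ and $r=r(k)$, and note that $k\ge\sqrt m$. By the first two bounds we may assume $r\ge A(Q+n^{-1/2})$, for a large constant $A$.

From $r\le\Gamma Q/k$ we get $\Gamma\ge A$. From $r^2\le Q/k\le r/(Ak)$ we get $r\le1/(A\sqrt m)$. Comparing this with $r\ge A/\sqrt n$ gives $N\ge A^4$.

Use the family of models with

$$M=3,\qquad\varepsilon=\frac1{25},\qquad\omega=\frac{kr}{10Q},\qquad\rho=cr,$$

where $c\le1/22$ is a small constant. Then $\omega\le\Gamma/10$, $\omega\rho\le c/10$ and $m\mu^2\le4c^2/A^2$. For $A$ large the conditions on the family hold. By (b), the model is 10-regular with probability as close to one as we wish.

Set $\tilde x_s=x_s^\circ$ if $|K_s|\le2k$, and $\tilde x_s=x_s$ otherwise. By (d),

$$|\tilde x_s-x_s|\le\mu k\le2crk=20cQ\omega,$$

so the approximation is certified by (a).

Condition on the choices, whose distribution does not depend on $\sigma$. If $|K_s|\le2k$, the distribution of $\tilde x_s$ does not depend on $\sigma$ either. Otherwise it is $\Phi_t$ or $\Phi_{-t}$, with $t=\mu K_s/2$. The sum of the two Kullback–Leibler divergences between these is $2t$ times the difference in their means. By (d) this is at most $4t^2$. So the divergence between the inputs under $\sigma=1$ and $\sigma=-1$ is at most

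$$N\mu^2\,E\big[K_1^2\,1\{|K_1|>2k\}\big].\tag{2}$$

If $k=m$, this is zero. Suppose $k<m$. Given $x_1$, the variable $K_1$ is a sum of $m$ independent signs, and its mean is at most $3m\mu/2\le\sqrt m$ in absolute value. Hoeffding's inequality then bounds $Ee^{K_1^2/(3m)}$ by an absolute constant. Moreover,

$$K_1^2\,1\{|K_1|>2k\}\le12m\exp\Big(\frac{K_1^2}{3m}-\frac{k^2}m\Big),\qquad e^{k^2/m}=e+n\,r(\sqrt m)^2\ge nr^2.$$

So (2) is at most an absolute constant times $c^2$.

Take $c$ small and $A$ large, and apply Pinsker's inequality. With probability at least $(1-2\alpha)/2$, the model is regular and the procedure contains both $\rho$ and $-\rho$. Hence some regular model gives an expected diameter of at least $(1-2\alpha)\rho$. ∎

### Proof of Theorem 4(ii)

We first bound the curvature of the index. The contraction argument below is a discrete-time version of one that Tevzadze (2008) uses for quadratic backward stochastic differential equations.

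**Lemma 3.** *In a $B$-regular model, $|f_s''|\le64(B+4)H\lceil\log_2H\rceil$ on $\Theta$ at every observed state.*

*Proof.* Fix $\theta\in\Theta$. Let $\pi(d|s)$ be the optimal choice probabilities at $\theta$, and let $v(s)=\pi(0|s)\pi(1|s)$. For bounded complex functions define

$$Fh(s,d)=\int h\,dF_{s,d},\qquad Pg=F\Big[\sum_d\pi(d|\cdot)g(\cdot,d)\Big],\qquad\Delta g(s)=g(s,1)-g(s,0).$$

Let $\mathcal R=\sum_{t\ge0}\beta^tP^t$ and $\|g\|_*=\|\mathcal R|g|\|_\infty$. This norm lies between $\|g\|_\infty$ and $H\|g\|_\infty$.

Let $W=\mathcal Rg$, so that $\|W\|_\infty\le\|g\|_*$ and $W-g=\beta PW$. By Jensen's inequality,

$$|W|^2-2|W||g|\le|W-g|^2\le\beta P|W|^2-\beta F[v|\Delta W|^2].$$

Rearranging and applying the positive operator $\mathcal R$ gives

$$\mathcal R\beta F[v|\Delta\mathcal Rg|^2]\le2\|g\|_*^2.\tag{3}$$

Define $\Psi_s(x)=\log(\pi(0|s)+\pi(1|s)e^x)-\pi(1|s)x$. For complex $|x|\le1/4$,

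$$|\Psi_s'(x)|=\frac{v(s)\,|e^x-1|}{|1+\pi(1|s)(e^x-1)|}\le2v(s)|x|.$$

So $|\Psi_s(x)-\Psi_s(x')|\le v(s)(|x|+|x'|)|x-x'|$ on that disc.

For complex $|\zeta|\le1/(16H)$, consider the map

$$g\mapsto\zeta z+\beta F[\Psi(\Delta\mathcal Rg)]$$

on the ball $\|g\|_*\le1/8$. By (3) and the Cauchy–Schwarz inequality, the images of $g$ and $g'$ differ in norm by at most

$$2(\|g\|_*+\|g'\|_*)\,\|g-g'\|_*\le\tfrac12\|g-g'\|_*.$$

Since $\|\zeta z\|_*\le1/16$, the map is a contraction of the ball into itself. Its iterates from zero are holomorphic in $\zeta$ and converge uniformly. So its fixed point $g_\zeta$ is holomorphic in $\zeta$.

For real $\zeta$, the function $W=\mathcal Rg_\zeta$ solves

$$W=\zeta z+\beta F\Big[\log\sum_d\pi(d|\cdot)e^{W(\cdot,d)}\Big].$$

By the Bellman equation, the unique bounded solution is the change in $u+\beta V$ between $\theta$ and $\theta+\zeta$. Hence $f_s(\theta+\zeta)-f_s(\theta)$ extends holomorphically to $|\zeta|<1/(16H)$, where it is bounded by $1/4$.

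Now take real $|\zeta|\le\zeta_0=1/(64H)$. By Cauchy's estimates, the term of degree $j$ in the Taylor series of $f_s'(\theta+\zeta)$ is at most $4H(j+1)4^{-j}\le4H2^{-j}$. So the Taylor polynomial $p$ of degree $j_0=\lceil\log_2H\rceil$ is within $4$ of $f_s'$, and $|p|\le B+4$ on $[-\zeta_0,\zeta_0]$. Bernstein's inequality states that $|p'(0)|\le(j_0/\zeta_0)\max_{[-\zeta_0,\zeta_0]}|p|$. Since $p'(0)=f_s''(\theta)$, the lemma follows. ∎

We now build an estimator from pairwise tests, in the manner of Birgé (2006). Below, $c$ and $C$ depend only on $B$. We choose small constants $c_0,c_1\le1$ depending on $B$, and then a large constant $A$ depending on $B$ and $\alpha$.

*The procedure.* Take a grid in $\Theta$ with spacing $R$. For an ordered pair of grid points $(\theta,\theta')$ at distance $\Delta\ge AR$, set $k=\min\{k^*,1/\Delta\}$. Fix an interval $I\subset\Theta$ that contains both points and has length $|I|=\max\{\Delta,c_0/\Gamma\}$.

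Let $h_s$ be the slope of $f_s$ between the endpoints of $I$, multiplied by the sign of $\theta'-\theta$. Let $X_s$ count the times choice 1 is made at $s$, and let $\psi(t)=\log(1+e^t)$. Define

$$Z_s=\exp\Big\{\frac kmX_s-m\Big[\psi\Big(f_s(\theta)+\frac km\Big)-\psi(f_s(\theta))\Big]\Big\},\qquad S=\frac1N\sum_sh_s(Z_s-1).$$

Let $\tilde S$ be the same statistic computed from $\tilde f$. Say that $\theta'$ *rejects* $\theta$ if $\tilde S>c_1k\Delta$. Return the points of $\Theta$ within $(A+1)R$ of an unrejected grid point, chosen by any fixed rule. If every grid point is rejected, return any single point.

Let $\bar\theta$ be a grid point within $R$ of $\theta_0$. It suffices to show that, with probability at least $1-\alpha$, no point rejects $\bar\theta$ and $\bar\theta$ rejects every grid point at distance $AR$ or more. So consider only pairs that contain $\bar\theta$. For these, $|\theta_0-\theta|\le2\Delta$.

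*Means.* The binomial moment generating function gives

$$EZ_s=\exp\Big\{m\int_{f_s(\theta)}^{f_s(\theta_0)}[\psi'(t+k/m)-\psi'(t)]\,dt\Big\}.$$

We have $|f_s|\le2B$, $k\le m$ and $k\Delta\le1$. Hence $EZ_s\le C$, and

$$EZ_s-1=\gamma_sk\,[f_s(\theta_0)-f_s(\theta)]\quad\text{with }c\le\gamma_s\le C.$$

If $\theta=\bar\theta$, it follows that $|ES|\le CkR\le Ck\Delta/A$.

Suppose instead that $\theta'=\bar\theta$. By Lemma 3, $h_s$ is within $Cc_0$ of $[f_s(\theta')-f_s(\theta)]/\Delta$. Regularity then gives

$$ES\ge k\Delta\,(cB^{-2}-Cc_0-C/A)\ge2c_1k\Delta$$

for suitable $c_0$ and $c_1$ and all large $A$.

*Variances.* Since $\psi''\le1/4$, we have $EZ_s^2\le(EZ_s)^2e^{k^2/(4m)}$. So $S$ and $\bar Z=N^{-1}\sum_sZ_s$ have variance at most $Ck^2e^{k^2/(4m)}/n$.

Let $\xi=n\,r(\sqrt m)^2$. The function $t\mapsto t\,r(t)$ is nondecreasing, so $nr(k^*)^2\ge\xi/\log(e+\xi)$. Therefore

$$e^{k^2/(4m)}\le(e+\xi)^{1/4}\le C\Big(1+\frac\xi{\log(e+\xi)}\Big)\le CnR^2.$$

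Both variances are thus at most $Ck^2R^2$. By Chebyshev's inequality,

$$|S-ES|\le c_1k\Delta/4\quad\text{and}\quad\bar Z\le C\tag{4}$$

hold except with probability $CR^2/\Delta^2$. Summing over the grid, (4) holds for all pairs that contain $\bar\theta$, except with probability $C/A\le\alpha$. This event does not involve $\tilde f$.

*Approximation error.* Replacing $f$ by $\tilde f$ changes $h_s$ by at most $2Q/|I|$. It changes $\log Z_s$ by at most $kQ/4$. Both changes are at most one when $A\ge2$. So on the event (4), for every certified $\tilde f$,

$$|\tilde S-S|\le C(Q/|I|+kQ).$$

Since $\Delta\ge AQ$, we have $kQ\le k\Delta/A$. It remains to bound $Q/|I|$.

- If $k=1/\Delta$, then $Q/|I|\le Q/\Delta\le1/A=k\Delta/A$.
- If $k=k^*$, then $\Delta\ge Ar(k)$. So either $Q/\Delta\le k\Delta/A^2$ or $\Gamma Q\le k\Delta/A$.

In every case $Q/|I|\le k\Delta/(c_0A)$. For $A$ large, therefore, $|\tilde S-S|\le c_1k\Delta/4$.

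Combining the three steps, $\tilde S<c_1k\Delta$ whenever $\theta=\bar\theta$, and $\tilde S>c_1k\Delta$ whenever $\theta'=\bar\theta$. So the procedure is valid, and its length is at most $2(A+1)R$. ∎
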